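# LEARNING CONGRUENCE SUBGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-line learning of a hidden group of integer matrices is considered. The target consists of the matrices in $\mathrm{GL}_d(\mathbf Z)$ whose reductions modulo a hidden integer $m$ lie in a hidden subgroup of $\mathrm{GL}_d(\mathbf Z/m)$. It is shown that the closure algorithm makes at most $d^C\log n$ mistakes, where $n$ bounds the entries of the matrices seen and $C$ is an absolute constant. Nothing is assumed about the modulus or the subgroup. The bound also holds for all virtually solvable subgroups of $\mathrm{GL}_d(\mathbf Z)$, and for all finite-index subgroups of $\mathrm{SL}_d(\mathbf Z)$ when $d\ge3$. When $d=2$ the last class forces $n^{\Omega(1)}$ mistakes.

The proof gives a strong approximation theorem, for arbitrary finitely generated groups of integer matrices, in which the logarithm of the index is polynomial in the dimension. It uses published consequences of the classification of finite simple groups. The bounds concern mistakes, not running time: no classical polynomial-time learner for congruence subgroups exists if quadratic residuosity is hard.

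**Key words.** concept learning, mistake bounds, matrix groups, strong approximation

**AMS subject classifications.** 68Q32, 20H05, 20G30

## 1. Introduction.

Helmbold, Sloan, and Warmuth [15] proved that a hidden subgroup of $\mathbf Z^k$ can be learned with at most $k+k\log(n\sqrt k)$ mistakes on instances with components bounded by $n$. The bound does not depend on the target. They applied it to abelian groups and commutative automata, and doubted that nonabelian groups could be learned efficiently. In this paper we show that a mistake bound of the same form holds without commutativity.

Our instances are matrices in $\mathrm{GL}_d(\mathbf Z)$ with entries of absolute value at most $n$. Our concepts are the congruence subgroups and their intersections. Integer lattices are the special case of groups of translation matrices. We prove that the closure algorithm makes at most $d^C\log n$ mistakes on this class. In particular, every set of instances has a subset of size at most $d^C\log n$ that generates the same group modulo every integer simultaneously. (Throughout, $d,n\ge2$, and logarithms in bounds are to base two.)

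The main technical contribution is a quantitative strong approximation theorem. Matthews, Vaserstein, and Weisfeiler [19], Weisfeiler [27], and Nori [22] showed that congruences can hardly distinguish a matrix group from the integer points of its Zariski closure, under suitable hypotheses on that closure. Breuillard [5] bounded the largest exceptional prime by a power of the height of the generators. There the closure is a fixed simply connected semisimple group, and the exponent depends on that group. Algorithms that find the exceptional primes are surveyed in [6].

A mistake bound needs more, because the adversary chooses the Zariski closure. It may be disconnected, fail to be simply connected, and contain tori and a unipotent radical. All prime powers must be counted together, and the dependence on $d$ must be polynomial. Theorem 2.2 meets these requirements. We know of no earlier bound that does.

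Permutation groups were shown to be learnable with equivalence queries in [1]. There the order of the ambient group bounds the number of mistakes, whereas our bound is independent of the modulus. Recent related work treats unions of one-dimensional lattice cosets [9] and the learning of a group element from its action [17]. Membership algorithms for virtually abelian matrix groups are given in [4]. For general subgroups of $\mathrm{GL}_4(\mathbf Z)$ membership is undecidable [20].

We also give several applications. They include the finite-index subgroups of arithmetic groups with the congruence subgroup property, virtually solvable groups, cosets, nested differences, and a class of noncommutative automata.

## 2. Methods and outline.

We use the model of Littlestone [18]. In each trial the learner receives an instance, predicts whether it belongs to the target, and is then told the answer. Its *mistake bound* is the largest number of wrong predictions over all targets and all sequences of instances. The VC dimension of a class is a lower bound on the mistake bound of every deterministic learner.

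### 2.1. The closure algorithm.

DEFINITION. A *congruence subgroup* is the inverse image in $\mathrm{GL}_d(\mathbf Z)$ of a subgroup of $\mathrm{GL}_d(\mathbf Z/m)$, for some $m\ge1$. Let $\mathcal C^d$ be the class of all intersections of congruence subgroups. Let $\mathcal C^d(n)$ be its restriction to matrices with entries of absolute value at most $n$.

DEFINITION. For $S\subseteq\mathrm{GL}_d(\mathbf Z)$, $\mathrm{CLOSURE}(S)$ is the set of $x\in\mathrm{GL}_d(\mathbf Z)$ such that $x\bmod m$ lies in $\langle S\rangle\bmod m$ for every $m$.

This is the smallest concept containing $S$. Write $\hat{\mathbf Z}=\prod_p\mathbf Z_p$, and let $\hat\Gamma$ denote the topological closure of a group $\Gamma$ in $\mathrm{GL}_d(\hat{\mathbf Z})$. Then $\mathrm{CLOSURE}(\Gamma)=\hat\Gamma\cap\mathrm{GL}_d(\mathbf Z)$.

The *closure algorithm* predicts "+" exactly on the closure of the positive examples seen so far. It errs only on positive examples.

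### 2.2. The two main theorems.

THEOREM 2.1. *There is an absolute constant $C$ with the following property. Let $x_1,\dots,x_t\in\mathrm{GL}_d(\mathbf Z)$ have entries of absolute value at most $n$, and suppose that $x_i\notin\mathrm{CLOSURE}(\{x_1,\dots,x_{i-1}\})$ for every $i$. Then $t\le d^C\log n$. Hence the closure algorithm makes at most $d^C\log n$ mistakes on $\mathcal C^d(n)$.*

The proof for lattices in [15] divides the mistakes into phases of constant rank. Within a phase each mistake at least halves a determinant, and Hadamard's inequality bounds its initial value. We keep this plan. The dimension of the Zariski closure, together with an abelian rank, defines the phases. The next theorem replaces Hadamard's inequality.

THEOREM 2.2. *There is an absolute constant $C'$ with the following property. Let $\Gamma\le\mathrm{GL}_d(\mathbf Z)$ be generated by matrices with entries of absolute value at most $n$. Let $\mathbf G^\circ$ be the identity component of its Zariski closure, and let $\mathbf D=[\mathbf G^\circ,\mathbf G^\circ]$. Then*
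$$[\mathbf D(\mathbf Z):\mathbf D(\mathbf Z)\cap\hat\Gamma]\le n^{d^{C'}}.$$

We have not tried to compute $C$ or $C'$.

### 2.3. Outline of the paper.

Section 3 gives lower bounds. In §4 we describe the Zariski closure by rational data of polynomial size. Its semisimple part is treated in §5. Its unipotent part is treated in §6, which completes the proof of Theorem 2.2. Theorem 2.1 is proved in §7, and §8 contains the applications. The Appendix constructs a Levi decomposition with small entries.

## 3. Lower bounds on learning.

The first bound shows that Theorem 2.1 is within a $\log\log n$ factor of optimal for fixed $d$, and that some power of $d$ is needed.

THEOREM 3.1. *For every $\epsilon>0$ and all sufficiently large $n$,*
$$\mathrm{VCdim}(\mathcal C^d(n))\ge\lfloor d^2/4\rfloor(1-\epsilon)\frac{\ln n}{\ln\ln n}.$$

*Proof.* The matrices $\left(\begin{smallmatrix}I&B\\0&I\end{smallmatrix}\right)$, with $B$ of size $\lfloor d/2\rfloor\times\lceil d/2\rceil$, form a copy of $\mathbf Z^k$ with $k=\lfloor d^2/4\rfloor$. Every lattice $\Lambda\le\mathbf Z^k$ is the intersection of the lattices $\Lambda+m\mathbf Z^k$, so it belongs to $\mathcal C^d$. Now apply [15, Cor. 3.2 and Thm. 3.3]. □

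The next theorem shows that congruence subgroups cannot be replaced by arbitrary subgroups, even of finite index.

THEOREM 3.2. *On matrices with entries bounded by $n$, the finite-index subgroups of $\mathrm{SL}_2(\mathbf Z)$ have VC dimension $n^{\Omega(1)}$.*

*Proof.* The group $\mathrm{SL}_2(\mathbf Z)$ has a finite-index subgroup that is free on three generators $a,b,c$. Let $w$ range over the $2^l$ positive words of length $l$ in $a,b$. The elements $wcw^{-1}$ freely generate a subgroup and have entries $2^{O(l)}$. Every finitely generated subgroup of a free group is an intersection of finite-index subgroups [13], so these elements are shattered. □

Finally, the mistake bound is unlikely to be matched by a time bound.

THEOREM 3.3. *Suppose that congruence subgroups of $\mathrm{GL}_2(\mathbf Z)$ can be learned with both the number of mistakes and the time per trial polynomial in $\log n$. Then quadratic residuosity modulo Blum integers is decidable in randomized polynomial time.*

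*Proof.* Given a Blum integer $N$, let the target consist of the matrices that are upper triangular modulo $N$ and whose upper left entry is a square modulo $N$. Encode a unit $a$ with inverse $a'$, both in $[1,N)$, by
$$\begin{pmatrix}a&(aa'-1)/N\\N&a'\end{pmatrix}.$$
For a random unit $r$ and a random sign, $\pm r^2$ is a uniform unit of Jacobi symbol 1 whose label is known. Multiplication by such a unit also randomizes a challenge of Jacobi symbol 1. If the mistake bound is $B$, present a uniformly chosen number, less than $4B$, of labeled examples, followed by the randomized challenge. The last prediction is wrong with probability at most $1/4$. □

## 4. The Zariski closure.

Fix $\Gamma=\langle x_1,\dots,x_r\rangle$ as in Theorem 2.2. None of our bounds depends on $r$.

DEFINITION. A rational number, vector, or matrix is *small* if it can be written with $d^{O(1)}\log n$ bits. A rational subspace, algebra, or lattice is small if it has a small basis. All implied constants are absolute.

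Thus a small index is one that is at most $n^{d^{O(1)}}$. We use three elementary facts repeatedly.

**(S1)** Products of $d^{O(1)}$ small matrices are small. Smallness survives a bounded number of operations of linear algebra, such as kernels, images, quotients, and Hermite normal forms. A lattice lying between two small lattices of equal rank is small.

**(S2)** Suppose the generators of a group act by small matrices on a space of dimension $d^{O(1)}$. The rational algebra spanned by the group has a basis of words of length $d^{O(1)}$. So this algebra is small, and each small element has a small multiple in the image of the integral group ring. For an algebraic action, the algebra contains the image of the Lie algebra of the Zariski closure.

**(S3)** In a small commutative semisimple algebra the maximal order is small, since it lies between a small order and its trace dual. Every idempotent $e$ is small, since $|\mathrm{tr}(eb)|$ is at most the sum of the absolute values of the eigenvalues of $b$. Hence, in a completely reducible action as in (S2), any sum of isotypic components is small, as is the projection onto it.

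Let $R$ be the radical of the algebra spanned by $\Gamma$. It is the kernel of the trace form, so the flag of subspaces $R^j\mathbf Q^d$ is small. After a small unimodular change of basis, $\Gamma$ is block upper triangular with respect to this flag. Write $\bar g$ for the block diagonal part of $g$. The group $\bar\Gamma$ is completely reducible.

Let $\mathbf G$ and $\mathbf H$ be the Zariski closures of $\Gamma$ and $\bar\Gamma$. Then $\mathbf H$ is reductive, and the kernel $\mathbf U$ of $\mathbf G\to\mathbf H$ is the unipotent radical. Put $\mathbf S=[\mathbf H^\circ,\mathbf H^\circ]$. Let $\mathfrak u$ and $\mathfrak s$ be the rational Lie algebras of $\mathbf U$ and $\mathbf S$. Finally, put
$$K=\{g\in\Gamma:g\equiv1\bmod3\},\qquad f=|\mathrm{GL}_{d^2}(\mathbf F_3)|.$$
The small integer $f$ is a multiple of $[\Gamma:K]$ and of the order of every finite subgroup of $\mathrm{GL}_{d^2}(\mathbf Q)$.

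LEMMA 4.1. *An element of $\mathrm{GL}_d(\mathbf Z)$ congruent to 1 modulo 3 generates a group with connected Zariski closure. In particular, $K\le\mathbf G^\circ$. There is a homomorphism*
$$\ell:\{h\in\mathbf H^\circ(\mathbf Z):h\equiv1\bmod3\}\to\mathbf R^d$$
*that vanishes exactly on the elements of $\mathbf S$. Its nonzero values satisfy $2^{-d^{O(1)}}\le\|\ell(h)\|\le d^{O(1)}\log(2\|h\|)$.*

*Proof.* The eigenvalues are algebraic units congruent to 1 modulo 3. No nontrivial root of unity has this property, so they generate a torsion-free group. This gives connectedness.

Let $\chi_j$ be the determinants of $\mathbf H^\circ$ on its isotypic components in $\mathbf C^d$. They have finite common kernel on $\mathbf H^\circ/\mathbf S$. Put $\ell(h)=(\log|\chi_j(h)|)_j$. The numbers $\chi_j(h)$ are algebraic units permuted by the Galois group, so their degrees are at most $d$. If $\ell(h)=0$, they are roots of unity by Kronecker's theorem. Then $h$ has finite order modulo $\mathbf S$, and connectedness gives $h\in\mathbf S$. The lower bound follows from [8], and the upper bound is immediate. □

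The idea of reading a semisimple Lie algebra from a tensor square also appears in [28].

LEMMA 4.2. *The Lie algebra $\mathfrak s$ is small.*

*Proof.* Let $\mathfrak m$ be the space of matrices $Y$ such that $\mathrm{ad}\,Y$, acting on $M_d(\mathbf Q)$, lies in the span of $\mathrm{Ad}\,\bar\Gamma$. By (S2), $\mathfrak m$ is a small $\bar\Gamma$-module containing $\mathfrak s$. Since $\mathfrak s$ is $\bar\Gamma$-stable, $[\mathfrak m,\mathfrak s]\subseteq\mathfrak s$. Thus $\mathbf S$ acts trivially on $\mathfrak m/\mathfrak s$, while it fixes no nonzero vector of $\mathfrak s$. So $\mathfrak s$ is a sum of isotypic components of $\mathfrak m$, and (S3) applies. □

The following lemma is proved in the Appendix.

LEMMA 4.3. *There is a small block unipotent matrix $v$ with $v\mathbf Hv^{-1}\le\mathbf G$. Let $h\in\mathbf H$ act on $\mathfrak u$ by conjugation with $vhv^{-1}$, and put $u(g)=gv\bar g^{-1}v^{-1}\in\mathbf U$. One can choose $v$ so that the following hold.*

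1. *The algebra $\mathfrak u$ is small and is generated by the $\bar\Gamma$-translates of the $\log u(x_i)$.*
2. *There are $a_i\in\mathbf Q[\bar\Gamma]$, with a small common denominator, such that $\sum_i a_i\log u(x_i)=0$.*
3. *The element $b=\sum_i a_i(\bar x_i-1)$ satisfies $(h-1)b=h-1$ on $\mathfrak u$ for every $h\in\bar\Gamma$.*

Decompose the $\bar\Gamma$-module $V=\mathfrak u/[\mathfrak u,\mathfrak u]$ as $V_0\oplus V_1\oplus V_2$. Here $V_0$ is the fixed space of $\mathbf H^\circ$, and $V_0\oplus V_1$ is the fixed space of $\mathbf S$. All three summands are small by (S3). Let $\delta_j(g)$ be the component of $\log u(g)$ in $V_j$. It is a cocycle:
$$\delta_j(gh)=\delta_j(g)+\bar g\,\delta_j(h).$$
Its values on $\mathbf G(\mathbf Z)$ have a small common denominator. So the $\mathbf Z[\bar\Gamma]$-module $\Lambda_j$ generated by the $\delta_j(x_i)$ is a small lattice of full rank in $V_j$.

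LEMMA 4.4. *There is a small positive integer $c$ with the following property. If $X$ is a quotient module of $\Lambda_j$, and an integer multiple $\mu\delta_j$ becomes a coboundary in $X$, then $c\mu X=0$.*

*Proof.* Choose $c$ with all $ca_i\in\mathbf Z[\bar\Gamma]$. If $\mu\delta_j(g)=(\bar g-1)w$ in $X$, then $(cb)w=\mu\sum(ca_i)\delta_j(x_i)=0$. Hence $c\mu\delta_j(g)=(\bar g-1)(cb)w=0$ for every $g$. These values generate $c\mu X$. □

## 5. The semisimple part.

We use four published results. The first two depend on the classification of finite simple groups.

**Fact A** (Guralnick [10, Thms. A and B]). Let $F\le\mathrm{GL}_s(\mathbf F_p)$ have no nontrivial normal $p$-subgroup, and let $p>2s+11$. Then $F$ is completely reducible. If $F$ is generated by elements of order $p$, it is a central product of quasisimple groups of Lie type in characteristic $p$.

**Fact B** (Guralnick and Tiep [12], proving a conjecture of Larsen). Let $\mathbf J$ be $\mathrm{SL}(T)$, $\mathrm{SO}(T)$, or $\mathrm{Sp}(T)$ for a complex space $T$ of dimension greater than 8. Every finite subgroup of $\mathbf J$ has a strictly larger fixed space than $\mathbf J$ on $\mathrm{End}(T)^{\otimes4}$.

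**Fact C** (Vasiu [26]). A finite locally free Lie algebra with perfect Killing form is the Lie algebra of an adjoint semisimple group scheme. The two have the same automorphisms.

**Fact D** (Steinberg [25]). Let $\mathbf J$ be simply connected and semisimple over $\mathbf F_p$. Every irreducible $\bar{\mathbf F}_p$-representation of $\mathbf J(\mathbf F_p)$ extends to an irreducible representation of $\mathbf J$ with $p$-restricted highest weight.

LEMMA 5.1. *There is an absolute constant $j_0$ such that every finite group $F$ of automorphisms of a nonzero complex semisimple Lie algebra $\mathfrak g$ fixes a nonzero vector of $\mathfrak g\cdot\mathfrak g^{\otimes j}$ for some $1\le j\le j_0$.*

*Proof.* We may assume that $\mathfrak g$ is simple: otherwise take a vector fixed by the stabilizer of one simple ideal and add its translates. It suffices to find, in a bounded tensor power of $\mathfrak g$, an $F$-submodule that is not a $\mathfrak g$-submodule. An $F$-equivariant projection onto it is then an $F$-fixed tensor not killed by $\mathfrak g$, and we discard its $\mathfrak g$-invariant component.

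Suppose $\mathfrak g$ is classical with natural module $T$ of dimension greater than 8. The inner automorphisms in $F$ have index at most 2. By Fact B they fix a nonzero vector $w$ in a nontrivial irreducible constituent of $\mathrm{End}(T)^{\otimes4}$. Products of at most two elements of $\mathfrak g$ span $\mathrm{End}(T)$, so this constituent occurs in some $\mathfrak g^{\otimes j}$ with $j\le8$. The span of $Fw$ has dimension at most 2, so it is not a $\mathfrak g$-submodule.

Only finitely many types remain. For these, Jordan's theorem bounds the dimensions of the irreducible $F$-modules by an absolute constant. A bounded Cartan power of $\mathfrak g$ is $F$-stable, is irreducible under $\mathfrak g$, and has larger dimension. □

### 5.1. The exceptional primes.

Put $s=\dim\mathfrak s\le d^2$ and $\mathfrak s_{\mathbf Z}=\mathfrak s\cap M_d(\mathbf Z)$. Everything in this section is trivial if $s=0$. The algebra $E=\mathrm{End}_{\mathfrak s}(\mathfrak s)$ is a product of number fields. Let $O_E$ be its maximal order and put $L=O_E\mathfrak s_{\mathbf Z}$. This is a small $\bar\Gamma$-stable Lie ring. We have
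$$L_p=L\otimes\mathbf Z_p=\bigoplus_{\mathfrak p\mid p}L_{\mathfrak p},$$
where $\mathfrak p$ runs over the primes of $O_E$ above $p$.

Let $W=\bigoplus_{1\le j\le j_0}\mathfrak s\cdot\mathfrak s^{\otimes j}$, with the lattice $W_{\mathbf Z}$ induced by $L$. The group $\bar\Gamma$ fixes no nonzero vector of $W$. Choose a small positive integer $M$ with the following properties.

**(M1)** $M$ is divisible by $f$, by $d!$, by all primes up to $30d^4$, and by the discriminants of $O_E$ and of the Killing form of $L$.

**(M2)** $ML\subseteq[L,L]\cap\mathfrak s_{\mathbf Z}$. Also $M\,\mathrm{End}_{O_E}(L)$ lies both in the image of $\mathbf Z[\bar\Gamma]$ and in the ring generated by $\mathrm{ad}\,L$.

**(M3)** If $\bar\Gamma$ fixes a primitive vector of $W_{\mathbf Z}\otimes\mathbf Z_p$ modulo $p^a$, then $p^a\mid M$.

**(M4)** On $V_2$, the elements of $M\mathfrak s_{\mathbf Z}$ lie in the image of $\mathbf Z[\bar\Gamma]$ and generate an ideal of that ring containing $M^2$. On the Lie algebra $V_2\rtimes\mathfrak s$, where $g\in\Gamma$ acts through $(\delta_2(g),\bar g)$, the operators $M\,\mathrm{ad}\,\Lambda_2$ lie in the image of $\mathbf Z[\Gamma]$.

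Such an $M$ exists by (S1)–(S3). For (M2) and (M4) we clear denominators in inclusions that hold over $\mathbf Q$. For (M3) we take a nonzero maximal minor of the stacked matrices $\bar x_i-1$ on $W_{\mathbf Z}$. We write $M^*$ for any power of $M$ whose exponent is $d^{O(1)}$ and does not depend on the prime under discussion.

By Fact C, $L[1/M]$ is the Lie algebra of an adjoint group scheme $\mathcal A$ over $\mathbf Z[1/M]$. Let $\tilde{\mathcal A}$ be its simply connected cover, and let $\theta:\tilde{\mathcal A}_{\mathbf Q}\to\mathbf S$ be the natural isogeny. For a power $M_1=M^*$ divisible by $M^3$, define
$$\mathcal N_p=\begin{cases}\theta(\tilde{\mathcal A}(\mathbf Z_p))&p\nmid M,\\ \exp(M_1\mathfrak s_{\mathbf Z}\otimes\mathbf Z_p)&p\mid M,\end{cases}\qquad\mathcal N=\prod_p\mathcal N_p.$$
These groups are normalized by $\bar\Gamma$. Let $Q$ and $Q'$ be the closures in $\mathrm{GL}_d(\hat{\mathbf Z})$ of $\bar\Gamma$ and $[\bar K,\bar K]$, respectively.

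THEOREM 5.2. *One can choose $M_1$ so that:*

1. *$\mathcal N\le Q'$;*
2. *the topological abelianization of $\mathcal N$ has small order;*
3. *$\mathcal N$ has small index in the closure of $\mathbf S(\mathbf Z)$.*

The proof needs three lemmas. The first says that $\bar\Gamma$ cannot be $p$-adically close to a finite group. Its averaging step is the usual one for almost homomorphisms; compare [16]. For standard facts about $p$-adic exponentials see [7].

LEMMA 5.3. *Let $\mathfrak a$ be a nonzero $\bar\Gamma$-stable sum of some of the $L_{\mathfrak p}$. Let $B$ be the closure of the image of $\bar\Gamma$ in $\mathrm{Aut}(\mathfrak a)$, and let $B(p^a)$ be its kernel modulo $p^a$.*

1. *If $B/B(p)$ has order prime to $p$, then $p\mid M$.*
2. *If $a=4s^2+3+v_p(M)$, then $B(p^2)\ne B(p^a)$.*

*Proof.* Suppose that $B$ agrees modulo $p^l$ with a finite subgroup of $\mathrm{Aut}(\mathfrak a)$. By Lemma 5.1 that subgroup fixes a primitive vector of $W_{\mathbf Z}\otimes\mathbf Z_p$ lying in a tensor power of $\mathfrak a$. Hence $p^l\mid M$ by (M3). Part 1 now follows from the Schur–Zassenhaus theorem.

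For part 2, suppose the two groups are equal. Put $F=B/B(p^a)$ and $e=v_p(|F|)\le2s^2$. Choose a set-theoretic section $\sigma:F\to B$. Then
$$\sigma(g)\sigma(h)\sigma(gh)^{-1}=\exp z(g,h),\qquad z(g,h)\in p^a\mathrm{Der}(\mathfrak a).$$
Put $y(g)=|F|^{-1}\sum_hz(g,h)\in p^{a-e}\mathrm{Der}(\mathfrak a)$. Associativity gives the cocycle identity for $z$ modulo $p^{2a-1}$. Averaging that identity gives
$$z(g,h)\equiv y(g)+\sigma(g)\cdot y(h)-y(gh)\pmod{p^{2a-e-1}}.$$
Thus $g\mapsto\exp(-y(g))\sigma(g)$ is multiplicative modulo $p^{2(a-e)-1}$, and $2(a-e)-1>a$. Iteration converges to a homomorphism $F\to\mathrm{Aut}(\mathfrak a)$ congruent to $\sigma$ modulo $p^{a-e}$. So $p^{a-e}\mid M$, a contradiction. □

### 5.2. The other primes.

For a finite group $F$, let $F^+$ be the subgroup generated by its $p$-elements. For $p\nmid M$, the group $\tilde{\mathcal A}(\mathbf F_p)$ is a product of quasisimple groups of Lie type, and its image is $\mathcal A(\mathbf F_p)^+$. The next proof takes logarithms of $p$-elements, following Nori [22], and combines Facts A and D as in [11].

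LEMMA 5.4. *If $p\nmid M$, the image of $\bar K$ in $\mathrm{Aut}(L/p)$ contains $\mathcal A(\mathbf F_p)^+$.*

*Proof.* Let $F$ be the image of $\bar\Gamma$. Since $p\nmid f$, the image of $\bar K$ contains $F^+$. By (M2), the ideals of $L/p$ are the sums of the $L_{\mathfrak p}/p$, and every $F$-submodule is an ideal.

Since $p>2s$, the logarithm of a $p$-element of $F$ is a derivation. It is inner because the Killing form is nondegenerate. These logarithms therefore span an $F$-stable ideal, and $F$ acts on the complementary ideal through a group of order prime to $p$. By Lemma 5.3 the complement is zero. So the logarithms span $L/p$, and the $F^+$-submodules are exactly the ideals. In particular, $F^+$ is completely reducible and has no nontrivial normal $p$-subgroup.

By Fact A, $F^+$ is a central product of groups $J$. Each is a central quotient of some $\mathbf J(\mathbf F_p)$, with $\mathbf J$ simply connected and almost $\mathbf F_p$-simple. The action of $J$ is completely reducible. By Fact D it extends, over $\bar{\mathbf F}_p$, to a sum $\rho$ of restricted irreducible representations of $\mathbf J$.

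Restriction to the simple root subgroups $\mathrm{SL}_2$ shows that all coefficients of the highest weights are less than $s$. Each absolutely simple factor of $\mathbf J$ has rank at most $s$. Thus every pairing of a weight with a coroot is less than $30s^2<p$ in absolute value. It follows that root elements act as exponentials of the corresponding root vectors.

Take a nontrivial element of $\mathbf J(\mathbf F_p)$ in the product of the highest root subgroups. The logarithms of its conjugates span an $F^+$-submodule of $L/p$, hence an ideal $\mathfrak a_J$. They lie in $d\rho(\mathrm{Lie}(\mathbf J)(\mathbf F_p))$, so $\dim\mathfrak a_J\le\dim\mathbf J$. The conjugates generate $J$. Hence $J\le\mathcal A_J(\mathbf F_p)^+$, where $\mathcal A_J$ is the factor of $\mathcal A_{\mathbf F_p}$ with Lie algebra $\mathfrak a_J$.

A connected group of dimension $l$ has between $(p-1)^l$ and $(p+1)^l$ points over $\mathbf F_p$ [22]. The center of $\mathbf J(\mathbf F_p)$ has order at most $s+1$. Therefore
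$$[\mathcal A_J(\mathbf F_p)^+:J]\le(s+1)\left(\frac{p+1}{p-1}\right)^s<p.$$
A group generated by $p$-elements has no proper subgroup of index less than $p$, so $J=\mathcal A_J(\mathbf F_p)^+$. Finally, $F^+$ acts trivially modulo $\sum_J\mathfrak a_J$ while its logarithms span $L/p$. So this sum is all of $L/p$. □

The following lifting argument goes back to Serre [24].

LEMMA 5.5. *Let $p\nmid M$, and let a closed subgroup $B\le\tilde{\mathcal A}(\mathbf Z_p)$ map onto $\tilde{\mathcal A}(\mathbf F_p)$. The $p$th powers of the pro-$p$ elements of $B$ topologically generate the kernel of reduction. In particular, $B=\tilde{\mathcal A}(\mathbf Z_p)$.*

*Proof.* The kernel is isomorphic to $\exp(p\,\mathrm{ad}\,L_p)$, whose Frattini quotient is $L/p$. The powers in question lie in the kernel and span an ideal of $L/p$. For each $\mathfrak p$ choose a pro-$p$ element of $B$ acting on $L_{\mathfrak p}$ as $1+A$ with $A\not\equiv0\bmod p$. Since $A^s\equiv0\bmod p$ and $p>2s$, we have $A^p\equiv0\bmod p^2$. So $(1+A)^p-1$ is congruent modulo $p^2$ to $pA$ times a unit. The ideal thus has a nonzero component at every $\mathfrak p$, and equals $L/p$. □

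It follows that every simple quotient of $\tilde{\mathcal A}(\mathbf Z_p)$ is of Lie type in characteristic $p$. In particular, this group is topologically perfect.

### 5.3. Proof of Theorem 5.2.

Let $\bar K_p$ be the closure of $\bar K$ in $\mathrm{GL}_d(\mathbf Z_p)$. We regard $\mathcal N_p$ as a subgroup of $\mathcal N$ with trivial components away from $p$.

*Primes not dividing $M$.* By Lemmas 5.4 and 5.5, the adjoint image of $\bar K_p$ contains that of $\tilde{\mathcal A}(\mathbf Z_p)$. Commutators in $\mathbf H^\circ$ depend only on adjoint images. Hence the projection of $Q'$ at $p$ contains $\mathcal N_p$.

Suppose that $\mathcal N_p\not\le Q'$. By Goursat's lemma, a simple quotient of $\mathcal N_p$ is a section of $\prod_{q\ne p}\mathrm{GL}_d(\mathbf Z_q)$. Then $\mathrm{PSL}_2(\mathbf F_p)$ is a quotient of some $A\le\mathrm{GL}_d(\mathbf F_q)$ with $q\ne p$.

As $p>d$, a Sylow $p$-subgroup of $A$ is diagonalizable over $\bar{\mathbf F}_q$. Its normalizer permutes at most $d$ characters, so every element $g$ of the normalizer satisfies $\prod_{j\le d}(g^j-1)=0$ on it. By the Frattini argument, some such $g$ acts on a quotient of order $p$ by a multiplier of order $(p-1)/2>d$. This is impossible.

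*Primes dividing $M$.* Let $P=\{g\in\bar K_p:g\equiv1\bmod p^2\}$. Let $\mathfrak l$ be the $\mathbf Z_p$-span of the $\mathfrak s$-components of $\log P$, taken in the reductive algebra $\mathrm{Lie}(\mathbf H)\otimes\mathbf Q_p$.

Apply Lemma 5.3(2) to each $\bar\Gamma$-orbit of summands $L_{\mathfrak p}$. Lift the resulting element to the closure of $\bar\Gamma$, and raise it to the power $f\,|\mathrm{GL}_d(\mathbf Z/p^2)|$. This puts it in $P$, and shows that the projection of $\mathfrak l$ to the orbit is not contained in $M^*L_p$. Since $\mathfrak l$ is $\bar\Gamma$-stable, (M2) gives $\mathfrak l\supseteq M^*L_p$.

Let $N\ne1$ be a power of $M$. For $\exp Y,\exp Y'\in P$, the Campbell–Hausdorff formula gives
$$\log[\exp NY,\exp NY']\equiv N^2[Y,Y']\pmod{N^3\mathfrak s_{\mathbf Z}\otimes\mathbf Z_p}.\tag{1}$$
The brackets $[Y,Y']$ span a lattice containing $M^*L_p$. Take $N=M^*$ sufficiently large. By Nakayama's lemma, the left sides of (1) also span a lattice containing some $M^*L_p$.

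Choose a basis $Y_1,\dots,Y_s$ of this lattice from among them. The map $(t_i)\mapsto\log\prod\exp(t_iY_i)$ is an integral power series with linear part $\sum t_iY_i$. By Hensel's lemma its image contains $M_1\mathfrak s_{\mathbf Z}\otimes\mathbf Z_p$, for a suitable $M_1=M^*$. So the commutators in (1) generate a closed group containing $\mathcal N_p$.

These commutators occur in $Q'$ with trivial components away from $p$. To see this, lift both elements to one Sylow pro-$p$ subgroup of the closure of $\bar K$ in $\mathrm{GL}_d(\hat{\mathbf Z})$. This is possible because $P$ is normal in $\bar K_p$. At a prime $q\ne p$ the Sylow subgroup projects to a finite $p$-group, which is monomial over $\bar{\mathbf Q}_q$. Its $N$th powers commute, because $d!\mid N$.

This proves part 1. For part 2, apply (1) and Hensel's lemma with $\mathcal N_p$ in place of $P$ when $p\mid M$. The other factors are perfect.

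*The index.* Let $\mathcal Z$ be the center of $\tilde{\mathcal A}$. The adjoint image of $\mathbf S(\mathbf Z)$ lies in $\mathcal A(\mathbf Z[1/M])$. The obstruction to lifting an element to $\tilde{\mathcal A}(\mathbf Z[1/M])$ lies in $H^1(\mathbf Z[1/M],\mathcal Z)$. Elements of $\mathbf S(\mathbf Z)\cap\theta(\tilde{\mathcal A}(\mathbf Z[1/M]))$ that are congruent to 1 modulo $M_1$ belong to $\mathcal N$. Hence
$$[\mathbf S(\mathbf Z):\mathbf S(\mathbf Z)\cap\mathcal N]\le|H^1(\mathbf Z[1/M],\mathcal Z)|\cdot|\mathcal Z(\bar{\mathbf Q})|\cdot M_1^{d^2}.$$

Write $E=\prod E_i$. Then $\mathcal Z_{\mathbf Q}=\prod\mathrm{Res}_{E_i/\mathbf Q}Z_i$, where $Z_i$ has order $e_i\le s+1$ and is geometrically generated by at most two elements. By Shapiro's lemma it suffices to bound $H^1(O_{E_i}[1/M],Z_i)$.

Adjoin to $E_i$ the points of $Z_i$ and the $e_i$th roots of unity. The resulting field $E'$ has degree $l=d^{O(1)}$ over $\mathbf Q$ and is unramified outside $M$. The standard bound on the different shows that its discriminant is small. By Minkowski's bound, so is its class number $h$. Inflation–restriction and Kummer theory give
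$$|H^1(O_{E_i}[1/M],Z_i)|\le e_i^{\,l}\left(h\,e_i^{\,l(1+\log M)}\right)^2,$$
since $O_{E'}[1/M]^\times$ has at most $l(1+\log M)$ generators. This is small, which proves part 3. □

## 6. The unipotent part.

Put $U_\Gamma=\hat\Gamma\cap\mathbf U(\hat{\mathbf Z})$, so that $\hat\Gamma/U_\Gamma=Q$. Each $\delta_j$ extends continuously to $\hat\Gamma$, and its restriction to $U_\Gamma$ is an equivariant homomorphism. So $\delta_j$ induces a continuous cocycle on $Q$ with values in any finite quotient module of $(\Lambda_j\otimes\hat{\mathbf Z})/\delta_j(U_\Gamma)$.

DEFINITION. Let $T$ be a small rational space. A subgroup of $T\otimes\hat{\mathbf Z}$ is *large* if it contains $\Lambda\otimes\hat{\mathbf Z}$ for a small lattice $\Lambda$ of full rank in $T$.

LEMMA 6.1. *The group $\delta_2(U_\Gamma)$ is large.*

*Proof.* The group is the product of its $p$-parts, which we treat separately.

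Let $p\nmid M$. If the $p$-part is not all of $\Lambda_2\otimes\mathbf Z_p$, let $X$ be a simple quotient of the cokernel. We first show that $X^{\mathcal N_p}=0$. Otherwise $\mathcal N_p$, being normal in $Q$, acts trivially on $X$. Taking logarithms shows that the Lie algebras of the unipotent radicals of two opposite Borel subgroups of $\tilde{\mathcal A}_{\mathbf Z_p}$ kill $X$. They generate $L_p$, contradicting (M4).

A cocycle $\mathcal N_p\to X$ gives a representation of $\tilde{\mathcal A}(\mathbf Z_p)$ on $X\oplus\mathbf F_p$. Its dimension is at most $d^2+1<p$, so it kills the $p$th powers of pro-$p$ elements. By Lemma 5.5 it factors through $\tilde{\mathcal A}(\mathbf F_p)$, and by Fact A it splits. Thus $H^1(\mathcal N_p,X)=0$. Inflation–restriction gives $H^1(Q,X)=0$.

Lemma 4.4 now gives $cX=0$. The constant $c$ does not depend on $M$, so we may assume that $M$ was chosen divisible by $c$. Then $X=0$, a contradiction.

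Now let $p\mid M$, and put $\mathfrak k=(\Lambda_2\oplus M\mathfrak s_{\mathbf Z})\otimes\mathbf Z_p$. Let $B$ be the image of $\{g\in\hat\Gamma:\bar g\in\mathcal N_p\}$ in $(\Lambda_2\otimes\mathbf Z_p)\rtimes\mathcal N_p$. It is normalized by $\Gamma$ and maps onto $\mathcal N_p$. Its kernel is the $p$-part of $\delta_2(U_\Gamma)$, and its logarithms lie in $\mathfrak k$.

Take $\exp Y\in B$ and $w\in\Lambda_2$. By (M4), $M\,\mathrm{ad}\,w=\sum n_i\mathrm{Ad}\,g_i$ with $n_i\in\mathbf Z$ and $g_i\in\Gamma$. For a sufficiently large power $N$ of $M$, the element $\prod_i\exp(n_iN\,\mathrm{Ad}(g_i)Y)$ of $B$ has logarithm
$$NM[w,Y]\pmod{(N^2/p)\mathfrak k}.$$
Since $[w,Y]$ has no $\mathfrak s$-component, the image of this element in $\mathcal N_p$ is an $N'$th power, where $N'=N^2/(pM_1)$. Cancel that image with an $N'$th power in $B$. We obtain an element of the kernel congruent to $NM[w,Y]$ modulo $N'\Lambda_2\otimes\mathbf Z_p$.

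By (M4), the vectors $[w,Y]$ span a lattice containing $M^*\Lambda_2\otimes\mathbf Z_p$. For a suitable $N=M^*$, Nakayama's lemma shows that the kernel also contains a lattice of this form. □

For $V_1$ the obvious argument fails. Elements of $K$ act through a torus, but those that act nontrivially may all be too long to be small. We instead use a subgroup of polynomial index, for one weight at a time.

LEMMA 6.2. *The group $\delta_1(U_\Gamma)$ is large.*

*Proof.* Let $X$ be a finite quotient module of $(\Lambda_1\otimes\hat{\mathbf Z})/\delta_1(U_\Gamma)$. By Lemma 4.4 it suffices to find a small $\mu$, independent of $X$, such that $\mu\delta_1$ is a coboundary in $X$.

On the closure of $\bar\Gamma\cap\mathbf S$ the cocycle is a homomorphism. By Theorem 5.2 that closure has an abelianization of small order. So a small multiple of $\delta_1$ is a cocycle of the discrete group $Q_0=\bar\Gamma/(\bar\Gamma\cap\mathbf S)$. We bound the exponent of $H^1(Q_0,X)$. By Lemma 4.1, the image $K_0$ of $K$ in $Q_0$ is free abelian of rank at most $d$. It is normal, of index dividing $f$.

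In the algebra spanned by $Q_0$ on $V_1$, the centralizer of $\mathbf H^\circ$ is semisimple. It is small by (S3), applied to the conjugation action. Its center $Z$ is therefore small, and contains the image of $K_0$. Fix a primitive idempotent $e\in Z$, and let $A\le Q_0$ be the subgroup fixing the field $eZ$ pointwise. This is a point stabilizer for the action on $\mathrm{Hom}(Z,\bar{\mathbf Q})$. So $A$ has index at most $d^2$ and is generated by words of length at most $2d^2$.

Let $\bar A$ be the image of $A$ on $eV_1$, and let $A_0$ be the kernel. The image of $K_0$ in $\bar A$ is infinite, central, and contained in $eZ$. By Schur's theorem $[\bar A,\bar A]$ is finite, so its order divides $f$. Hence one of the short generators $g$ of $A$ has infinite order in $\bar A$. Since $g^f$ acts as an element of the field $eZ$, no eigenvalue of $g$ on $eV_1$ is a root of unity. Put
$$\Psi(T)=\prod_{j=1}^{2d^2}(T^j-1),\qquad\nu=\det(\Psi(g)\mid eV_1).$$
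Then $\nu$ is a small nonzero integer. On $eV_1$ it lies in $\Psi(g)\mathbf Z[g]$, by the Cayley–Hamilton theorem.

Choose a small $c_1$, the same for all $e$, such that $\varphi=c_1e$ is in the image of $\mathbf Z[Q_0]$. Consider a cocycle $\eta:A\to\varphi X$. Its restriction to $A_0$ is an equivariant homomorphism. For $h\in A_0$ we have $h^f\in K_0$. Also $\Psi(g)$ annihilates $K_0$, on which $g$ acts with finite order. Thus $f\nu\eta$ vanishes on $A_0$ and comes from $\bar A$.

The integer $f$ kills the first cohomology of $[\bar A,\bar A]$. The operator $g-1$ kills the first cohomology of the abelian quotient of $\bar A$. By inflation–restriction, $f\nu$ kills $H^1(\bar A,\varphi X)$. So $(f\nu)^2$ kills $H^1(A,\varphi X)$.

The endomorphism $\sum_{h\in Q_0/A}h\varphi h^{-1}$ of $X$ induces $\mathrm{cor}\circ\varphi_*\circ\mathrm{res}$ on $H^1(Q_0,X)$. This map factors through $H^1(A,\varphi X)$. The endomorphism equals $c_1a$ times the sum of the conjugates of $e$, for a positive integer $a\le d^2$. An integer combination of these endomorphisms, one for each orbit of idempotents, is therefore $c_1(d^2)!$. It follows that the small integer $c_1(d^2)!\prod_e(f\nu)^2$ kills $H^1(Q_0,X)$. □

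Let $\mathfrak u'$ be the inverse image of $V_1\oplus V_2$ in $\mathfrak u$, and put $\mathbf U'=\exp\mathfrak u'$. Then $\mathbf D=\mathbf U'\rtimes v\mathbf Sv^{-1}$. Put $U'_\Gamma=\hat\Gamma\cap\mathbf U'(\hat{\mathbf Z})$.

LEMMA 6.3. *The index of $U'_\Gamma$ in $\mathbf U'(\hat{\mathbf Z})$ is small.*

*Proof.* The Lie algebra $\mathfrak u/[\mathfrak u,\mathfrak u']$ is the direct sum of the central ideal $V_1\oplus V_2$ and its $\mathbf H^\circ$-fixed part $\mathfrak n$. The algebra $\mathfrak n$ has class at most two and abelianization $V_0$. Thus
$$\mathfrak u'/[\mathfrak u,\mathfrak u']=V_1\oplus V_2\oplus[\mathfrak n,\mathfrak n].\tag{2}$$

We first show that the image of $U'_\Gamma$ in (2) is large. Small multiples of the isotypic projections belong to the integral group ring. So Lemmas 6.1 and 6.2 imply that the image of $U_\Gamma$ in $V$ contains a large subgroup of $V_1\oplus V_2$. The elements mapping into that subgroup belong to $U'_\Gamma$. Using the projections again, it remains to treat the projection to $[\mathfrak n,\mathfrak n]$.

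Modulo $\delta_0(K)$, the cocycle $\delta_0$ comes from $\Gamma/K$, so its class is killed by $f$. By Lemma 4.4, $\delta_0(K)\supseteq cf\Lambda_0$. The $\mathfrak n$-component of $u$ is a homomorphism $K\to\exp\mathfrak n$, and it sends a commutator $[g,h]$ to $\exp[\delta_0(g),\delta_0(h)]$. Hence the closure $B$ of $[K,K]$ has large image in $[\mathfrak n,\mathfrak n]$. Now $B/(B\cap U'_\Gamma)=Q'$ has an abelianization of small order, by Theorem 5.2. So $B\cap U'_\Gamma$ has large image there too.

Let $\mathfrak l$ be the closed additive group generated by $\log U'_\Gamma$. Its denominators divide $d!$, and it is stable under $\mathrm{Ad}\,\Gamma$. By (S2) it is stable under $c_2\,\mathrm{ad}\,Y$ for all $Y$ in a small basis of $\mathfrak u$, with $c_2$ small. Apply $j$ of these operators to elements lifting a fixed small lattice in (2). This shows that $\mathfrak l$ induces a large subgroup in each factor of the series
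$$\mathfrak u'\supseteq[\mathfrak u,\mathfrak u']\supseteq[\mathfrak u,[\mathfrak u,\mathfrak u']]\supseteq\cdots.$$
Each of these lattices comes directly from brackets of fewer than $d$ small matrices, so the sizes do not compound. Multiplying the indices in the factors shows that $\mathfrak l$ is large.

Consequently $U'_\Gamma$ has large image in $\mathfrak u'/[\mathfrak u',\mathfrak u']$. Iterated group commutators then give a large subgroup in every lower central factor of $\mathfrak u'$. The logarithms of $\mathbf U'(\hat{\mathbf Z})$ have denominators dividing $d!$. So the index in each factor is small, and the product of these indices is the index in the statement. □

*Proof of Theorem 2.2.* Let $B_1$ consist of the $g\in\mathbf D(\hat{\mathbf Z})$ such that $\bar g$ lies in the closure of $\mathbf S(\mathbf Z)$. It contains $\mathbf D(\mathbf Z)$. The group $B_1\cap\hat\Gamma$ contains the closure of $[K,K]$, so its block diagonal image contains $Q'$. It meets $\mathbf U'(\hat{\mathbf Z})$ in $U'_\Gamma$. By Theorem 5.2 and Lemma 6.3, it has small index in $B_1$. Intersecting with $\mathbf D(\mathbf Z)$ proves the theorem. □

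## 7. Mistake bounds.

It remains to control the abelian quotient $\mathbf G^\circ/\mathbf D$. On $\{g\in\mathbf G^\circ(\mathbf Z):g\equiv1\bmod3\}$ define
$$\lambda(g)=(\delta_0(g),\ell(\bar g))\in(V_0\otimes\mathbf R)\oplus\mathbf R^d.$$
This is a homomorphism that vanishes exactly on the elements of $\mathbf D$. The values of $\delta_0$ have a small common denominator. Together with Lemma 4.1, this shows that the nonzero values of $\lambda$ have norm at least $\varepsilon$, where $1/\varepsilon$ is a small integer.

DEFINITION. The *type* of $\Gamma$ is the pair consisting of $\dim\mathbf G$ and the rank of $K/(K\cap\mathbf D)$.

Since $\lambda(K)$ is discrete, the second number is at most $d^2+d$.

LEMMA 7.1. *If $\Gamma\le\Gamma_1\le\mathrm{GL}_d(\mathbf Z)$ and the two groups have the same type, then $[\hat\Gamma_1:\hat\Gamma]\le n^{d^{O(1)}}$. No bound on the generators of $\Gamma_1$ is needed.*

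*Proof.* The two Zariski closures have the same identity component. Let $K_1$ be the kernel of $\Gamma_1$ modulo 3, so that $K_1\le\mathbf G^\circ$. Then
$$[\hat\Gamma_1:\hat\Gamma]\le[\Gamma_1:\Gamma_1\cap\hat\Gamma]\le f\,[\lambda(K_1):\lambda(K)]\,[\mathbf D(\mathbf Z):\mathbf D(\mathbf Z)\cap\hat\Gamma].$$
The last factor is bounded by Theorem 2.2.

The group $\bar\Gamma$ acts on $V_0$ through a finite group, and all elements of this finite group have norm at most a small number. Indeed, their traces against a small basis of group elements are at most $d^2$ in absolute value, and the trace form is nondegenerate. (This argument is from [2].)

Now $K$ is generated by words of length at most $2f$. By the cocycle identity and Lemma 4.1, their images under $\lambda$ have norm at most a small number $R_1$. Choose a maximal linearly independent set of these images, with $l\le d^2+d$ members. The ranks of $\lambda(K)$ and $\lambda(K_1)$ agree, so every coset of $\lambda(K)$ in $\lambda(K_1)$ meets the parallelepiped spanned by this set. Packing balls of radius $\varepsilon/2$ gives
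$$[\lambda(K_1):\lambda(K)]\le(1+2lR_1/\varepsilon)^l,$$
which is small. □

*Proof of Theorem 2.1.* The types of the groups $\langle x_1,\dots,x_i\rangle$, for $0\le i\le t$, are lexicographically nondecreasing. So they divide the sequence into $O(d^4)$ phases of constant type. Within a phase, each step enlarges the closure by an index of at least two. Lemma 7.1, applied to the first and last groups of the phase, bounds its length by $d^{O(1)}\log n$. The instances on which the closure algorithm errs form a sequence of the stated kind. □

COROLLARY 7.2. $\mathrm{VCdim}(\mathcal C^d(n))\le d^C\log n$.

COROLLARY 7.3. *Every set $S\subseteq\mathrm{GL}_d(\mathbf Z)$ with entries of absolute value at most $n$ has a subset of size at most $d^C\log n$ that generates the same group as $S$ modulo every integer.*

*Proof.* Run the closure algorithm on $S$ and keep the instances on which it errs. □

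## 8. Generalizations and applications.

### 8.1. Arithmetic groups.

Every finite-index subgroup of $\mathrm{SL}_d(\mathbf Z)$ for $d\ge3$, and of $\mathrm{Sp}_d(\mathbf Z)$ for even $d\ge4$, contains the kernel of reduction modulo some integer [3]. All these subgroups therefore belong to $\mathcal C^d$.

COROLLARY 8.1. *On matrices with entries bounded by $n$, the finite-index subgroups of $\mathrm{SL}_d(\mathbf Z)$ can be learned with $d^C\log n$ mistakes if $d\ge3$. They require $n^{\Omega(1)}$ mistakes if $d=2$.*

More generally, let $A\le\mathrm{GL}_d(\mathbf Z)$, and suppose that the map from its profinite completion to $\hat A$ has a finite kernel of order $\kappa$. Then the finite-index subgroups of $A$ can be learned with $d^C\log n+\log\kappa$ mistakes. For this, run the closure algorithm in the profinite completion. Each mistake enlarges either the image of the hypothesis in $\hat A$ or its intersection with the kernel.

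### 8.2. Solvable groups.

Every virtually solvable subgroup of $\mathrm{GL}_d(\mathbf Z)$ is an intersection of congruence subgroups [23, Ch. 4]. For such a target the closure of the positive examples is just the group they generate.

COROLLARY 8.2. *Let the target be a virtually solvable subgroup of $\mathrm{GL}_d(\mathbf Z)$. The algorithm that predicts with the subgroup generated by the positive examples makes at most $d^C\log n$ mistakes on matrices with entries bounded by $n$.*

### 8.3. Cosets and nested differences.

Cosets are handled as in [15]. After the first positive example $x_0$, replace each instance $x$ by $x_0^{-1}x$. The entries are then at most $d!\,n^d$, so cosets of concepts in $\mathcal C^d$ are learned with at most $1+d^{C+2}\log n$ mistakes.

The class $\mathcal C^d$ is closed under intersection. So the master algorithm of [14] learns its nested differences of depth $p$ with at most $p(1+d^C\log n)$ mistakes.

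### 8.4. Some noncommutative regular languages.

Fix $d\ge3$ and a symmetric generating set of $\mathrm{SL}_d(\mathbf Z)$ with entries bounded by $n$, and use it as an alphabet. Consider a hidden finite automaton with one final state, in which the letters act by permutations satisfying the relations of $\mathrm{SL}_d(\mathbf Z)$. If its language is nonempty, it consists of the words whose values lie in a coset of a finite-index subgroup. On words of length at most $l$, this language is learned with at most $1+d^{C+2}\,l\log(dn)$ mistakes. As for the commutative automata of [15], the number of states does not enter the bound.

## 9. Conclusions.

Congruence subgroups of $\mathrm{GL}_d(\mathbf Z)$ can be learned with a number of mistakes that is polynomial in the dimension and linear in the bit length of the instances. The bound is independent of the hidden modulus. It follows from a strong approximation theorem that is uniform over all Zariski closures.

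Several questions remain. We do not know the right power of $d$; Theorem 3.1 suggests comparing it with $d^2$. We do not know whether an arithmetic group with infinite congruence kernel must force more than polylogarithmically many mistakes in $n$. Finally, Theorem 3.3 leaves open a polynomial-time learner that is quantum, or that has oracles for factoring and discrete logarithms.

## 10. Appendix: A small Levi decomposition.

This appendix proves Lemma 4.3. The difficulty is that no size bound on $\mathfrak u$ is available at the outset. We therefore define $v$ by an equation that does not involve $\mathfrak u$.

Let $\mathfrak t=\bigoplus_{1\le j<d}\mathfrak t_j$ be the strictly block upper triangular matrices, graded by distance from the block diagonal. The group $\bar\Gamma$ acts completely reducibly on $\mathfrak t$ and preserves the grading. Let $\pi$ be the equivariant projection onto the fixed vectors. In the algebra spanned by this action, the $\bar x_i-1$ generate the same left ideal as $1-\pi$. By (S2) there are small $a_i$, only $d^{O(1)}$ of them nonzero, with
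$$\sum_i a_i(\bar x_i-1)=1-\pi,\qquad\pi a_i=0.$$
This gives property 3. For $v\in\exp\mathfrak t$ put
$$X_i(v)=\log(v^{-1}x_iv\bar x_i^{-1}),\qquad\Phi(v)=\sum_i a_iX_i(v).$$
Property 2 is the equation $\Phi(v)=0$. For $Y\in\mathfrak t_{\ge j}$, the Campbell–Hausdorff formula gives
$$\Phi(v\exp Y)\equiv\Phi(v)+(1-\pi)Y\pmod{\mathfrak t_{>j}}.\tag{3}$$

LEMMA 10.1. *The equation $\Phi(v)=0$ has a small solution.*

*Proof.* Put $v_0=1$ and $v_j=v_{j-1}\exp Y_j$, where $-Y_j$ is the component of $\Phi(v_{j-1})$ in $\mathfrak t_j$. By (3), $\Phi(v_{d-1})=0$.

The degree $j$ component of $X_i(v_{j-1})$ is that of $X_i(1)$ plus a linear combination of products. Each product has at least two factors, taken from $X_i(1)$, the $Y_l$, and the $\bar x_i\cdot Y_l$ with $l<j$. The coefficients have denominators dividing $(d!)^2$, and the sum of their absolute values is $2^{d^{O(1)}}$. The recursion commutes with the scaling that multiplies each $\mathfrak t_j$ by $\tau^j$.

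Let $c_3$ be $(d!)^2$ times a common denominator of the $a_i$. Choose a small integer $\tau$ so that the scaled $X_i(1)$ are integral and divisible by $c_3^2$. By induction, every scaled $Y_j$ is integral and divisible by $c_3$. This bounds the denominators of the original $Y_j$.

There is also a small integer $B$ with the following property: if $\epsilon\le1$, all $\|X_i(1)\|\le\epsilon^2$, and $\|Y_l\|\le\epsilon$ for $l<j$, then $\|Y_j\|\le B\epsilon^2$. Take $\epsilon=1/B$, and let $\tau$ be the reciprocal of a small integer for which the scaled $X_i(1)$ have norm at most $\epsilon^2$. By induction, every scaled $Y_j$ has norm at most $\epsilon$. This bounds the absolute values of the original entries. So all the $Y_j$ are small, and so is $v_{d-1}$. □

LEMMA 10.2. *Every solution of $\Phi(v)=0$ satisfies $v\mathbf Hv^{-1}\le\mathbf G$.*

*Proof.* By Mostow's theorem [21], $\mathbf U$ has a reductive complement in $\mathbf G$ defined over $\mathbf Q$. That complement preserves a splitting of the flag. So there is $w\in\exp\mathfrak t$ with $\mathbf H\le w^{-1}\mathbf Gw$.

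The $X_i(w)$ lie in the $\bar\Gamma$-stable algebra $w^{-1}\mathfrak uw$, and hence so does $\Phi(w)$. Replacing $w$ by $w\exp(-\Phi(w))$ therefore leaves $w^{-1}\mathbf Gw$ unchanged. By (3), it moves $\Phi(w)$ deeper in the grading. After finitely many replacements, $\Phi(w)=0$.

Let $C_0$ be the centralizer of $\bar\Gamma$ in $\exp\mathfrak t$. Right multiplication by $C_0$ preserves the zeros of $\Phi$. Given any zero $v$, choose $w\exp Y\in vC_0$ with $Y$ as deep as possible. If $Y\ne0$, then (3) shows that its leading component is fixed by $\bar\Gamma$. That component can be removed by an element of $C_0$, a contradiction. So $v\in wC_0$, and $v\mathbf Hv^{-1}=w\mathbf Hw^{-1}\le\mathbf G$. □

It remains to prove property 1. Let $\mathfrak w\subseteq\mathfrak u$ be the Lie algebra generated by the translates of the $\log u(x_i)$. The algebraic group $\exp(\mathfrak w)\,v\mathbf Hv^{-1}$ contains $\Gamma$, so $\mathfrak w=\mathfrak u$. By (S2) the translates span a small space. The brackets of fewer than $d$ of its basis vectors span $\mathfrak w$, so $\mathfrak u$ is small. □
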